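# Two Labels per Example or Two Examples per Label: Learning Shared Large-Margin Models from a Diverse Label Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-shared boosting predicts many labels by voting over one set of base models. Its guarantee assumes that useful base models can be found. For a single label, learning such a vote is cryptographically hard even when the base models are large-margin halfspaces. We show that a diverse label space removes this obstacle, even when the annotations are noisy and nearly all are missing. We assume that the base models are threshold units with a margin, arranged in a fixed number of levels, and that each is a bounded-norm linear combination of the labels' conditional means. Gaussian random votes have the latter property. Under an arbitrary input distribution, we learn a representation from which every base model can be approximately read off by a linear function. The running time is polynomial if each example carries two random labels from a polynomial-size set. It is also polynomial if each label is seen on only two examples, provided that examples may be reused. If each label is seen on two examples and each example carries one label, the running time is quasi-polynomial.

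**Keywords:** multi-label classification, model sharing, boosting, representation learning

## 1. INTRODUCTION

Labels in a large collection are redundant. Yan, Tešić and Smith [20] proposed to turn this redundancy into computational savings. Their MSSBoost algorithm builds decision functions $F_l=\sum_t\alpha_l^th^t$ in which all labels $l$ use the same base models $h^t$. They prove that the loss vanishes if every candidate model is a weak learner for its label.

This assumption hides the main cost. Under lattice assumptions, no polynomial-time algorithm learns depth-two majority circuits under every distribution [12]. Such a circuit is a single vote over halfspaces, with inverse-polynomial margins at both levels. It is therefore natural to ask whether sharing can make tractable a problem that is intractable for one label.

The question should be asked with realistic supervision. A typical example is annotated for few labels, and a typical label has few examples. The learner may never see anything close to a complete label vector.

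In this paper, we give a positive answer with very sparse supervision. The base models form a threshold network of fixed depth and margin $\gamma$ on $M$ features. They must be *visible*, which means that each is a combination of the labels with coefficient norm at most $B$. The input distribution is arbitrary, and neither the base models nor the combinations are known. For accuracy $\varepsilon$ we obtain the following running times.

| Supervision | Running time | Result |
|---|---|---|
| Two random labels, out of $L$, per example | polynomial in $M,L,B,1/\gamma,1/\varepsilon$ | Theorem 1 |
| Two examples per label, examples reusable | polynomial in $M,B,1/\gamma,1/\varepsilon$ and the logarithm of the network size | Theorem 2 |
| Two examples per label, one label per example | polynomial in $M$, quasi-polynomial in $B/(\gamma\varepsilon)$ | Theorem 3 |

Afterwards, every large-margin vote over the base models can be learned by logistic regression. This includes the votes that are hard in isolation. The algorithms return a representation and do not recover the network's weights.

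To illustrate the difficulty, suppose that some combination of the labels equals a halfspace $h$. Boosting can make the residuals of all labels uncorrelated with the features. This forces the same combination of the predictions to approximate $h$, *provided that it stays in $[-1,1]$*. The learner cannot clip it, because the combination is unknown. Our first algorithm predicts label co-occurrences and keeps the predicted matrix positive semidefinite, which controls all the unknown combinations at once. Our second algorithm sees no co-occurrences and replaces clipping by a polynomial test of polylogarithmic degree.

Section 2 fixes the setting, and Section 3 gives label spaces with visible base models. Sections 4 and 5 describe and analyze the two algorithms. Section 6 discusses earlier work, and Section 7 concludes.

## 2. PRELIMINARIES

Examples $x$ are drawn from an unknown distribution $\mathcal D$ on the unit ball of $\mathbb R^M$. For a function of $x$, $\|\cdot\|_p$ denotes the $L^p(\mathcal D)$ norm.

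A *label space* is a distribution $\mathcal P$ over labels $l$, each with a conditional mean $f_l(x)\in[-1,1]$. A set of $L$ labels carries the uniform distribution. An *annotation* of $x$ for $l$ is a random $y\in\{\pm1\}$ with mean $f_l(x)$. Annotations, including repeated ones, are independent given their examples and labels.

A *network* of depth $D$ consists of base models $h=(h_1,\dots,h_k)$, each assigned a level in $\{1,\dots,D\}$, with

$$h_j=\operatorname{sign}(a_j),\qquad a_j(x)=b_j+w_j\cdot x+\sum_i w_{ji}h_i(x),\qquad |b_j|+\|w_j\|+\sum_i|w_{ji}|\le1 .$$

The sums run over models of lower level. Models of level $r$ satisfy $|a_j|\ge\gamma_r>0$ almost surely. We write

$$\gamma=\min_r\gamma_r,\qquad \Gamma=\prod_{r=1}^D(3/\gamma_r).$$

Depth one is the case of shared halfspaces. The quantity $\Gamma$ is polynomial for polynomial-size majority circuits of constant depth, and also for fan-in-two circuits of logarithmic depth.

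DEFINITION 1. *Let $B\ge1$ and $0\le\delta\le1$. The network is $(B,\delta)$-visible if for every $j$ there is a function $c_j$ on labels, called a decoder, such that*

$$E_l\,c_j(l)^2\le B^2,\qquad \|\tilde h_j-h_j\|_4\le\delta,\quad\text{where }\tilde h_j(x)=E_l[c_j(l)f_l(x)].$$

DEFINITION 2. *A map $z$ from examples to a Euclidean unit ball is an $(R,\varepsilon)$-accurate representation if for every $j$ some vector $u_j$ with $\|u_j\|\le R$ satisfies $\|u_j\cdot z-h_j\|_1\le\varepsilon$.*

Such a representation is nearly as useful as the base models themselves.

PROPOSITION 1. *Let $z$ be $(R,\varepsilon)$-accurate and let $W>0$. Take $n$ fresh annotated examples of any label, which need not belong to the label space. Projected stochastic gradient descent on $z$ finds a linear predictor with expected logistic loss at most*

$$\min_{\|\alpha\|_1\le W}E\ln(1+e^{-y\,\alpha\cdot h(x)})+W\varepsilon+WR/\sqrt n .$$

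PROOF: The vector $u=\sum_j\alpha_ju_j$ has norm at most $WR$, and $\|u\cdot z-\alpha\cdot h\|_1\le W\varepsilon$. The loss is convex and 1-Lipschitz. For such a loss, averaged stochastic gradient descent on a ball of radius $WR$ has expected excess loss at most $WR/\sqrt n$ [15, Chapter 14]. □

Throughout, $\varepsilon,\beta\in(0,1/3]$, $\beta$ is a failure probability, and $C$ denotes a sufficiently large absolute constant. The learner knows bounds on the parameters in its running time. We count arithmetic operations and treat symmetric eigendecomposition as a polynomial-time primitive.

We use one standard consequence of the bounded differences inequality. With probability $1-\beta$, the average of $N$ i.i.d. vectors of norm at most $b$ differs from its mean by at most

$$b\big(1+\sqrt{2\ln(1/\beta)}\big)/\sqrt N. \tag{1}$$

## 3. RANDOM LABEL SPACES

Visibility follows from diversity of the voting weights, whatever the network and the input distribution are.

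PROPOSITION 2. *Every network is $(B,0)$-visible in each of the following label spaces.*

*(a) Gaussian votes: $f_l=\varphi(\alpha\cdot h/\sqrt k)$ with $\alpha\sim N(0,I_k)$. Here $\varphi:\mathbb R\to[-1,1]$ is any link with $\varphi_1=E[\xi\varphi(\xi)]\ne0$ for $\xi\sim N(0,1)$, and $B=\sqrt k/|\varphi_1|$.*

*(b) Votes with a random threshold: $f_l=\operatorname{sign}(\alpha\cdot h+\vartheta)$. Here $\alpha$ has any distribution with $\|\alpha\|_1\le1$ and $E\,\alpha\alpha^\top\succeq\lambda_0I$, the threshold $\vartheta$ is independent and uniform on $[-1,1]$, and $B=\lambda_0^{-1/2}$.*

PROOF: (a) Fix $x$ and split $\alpha$ along the unit vector $h(x)/\sqrt k$ and its orthogonal complement. This gives $E[\alpha f_l(x)]=\varphi_1h(x)/\sqrt k$, so we take $c_j=\sqrt k\,\alpha_j/\varphi_1$.

(b) Averaging over $\vartheta$ gives $\alpha\cdot h(x)$. We take $c_j$ to be the $j$th coordinate of $(E\alpha\alpha^\top)^{-1}\alpha$. □

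Part (a) covers hard votes, randomly flipped votes and logistic labels. A finite sample of labels inherits approximate visibility.

LEMMA 1. *Suppose that the decoders have error $\delta_0$ and satisfy $(E|c_j|^p)^{1/p}\le R\sqrt p$ for all $p\ge1$, where $R\ge1$. Let $\delta_1>0$ and $\delta_0+\delta_1\le1$. With probability $1-\beta$, the network is $(CR,\delta_0+\delta_1)$-visible in a set of $L\ge CR^2\ln(k/\beta)/\delta_1^2$ independently drawn labels.*

PROOF: Let $d_j(x)$ be the deviation of the sample average of $c_j(l)f_l(x)$ from its mean. The summands are sub-Gaussian with constant $O(R)$, so $E|d_j(x)|^p\le(C'R\sqrt{p/L})^p$ for every $x$ [18, Chapter 2]. For $p\ge4$, the same bound holds for $E\|d_j\|_4^p$.

Markov's inequality with $p=4+\ln(2k/\beta)$ gives $\|d_j\|_4\le\delta_1$, except with probability $\beta/(2k)$. By Bernstein's inequality, the sample average of $c_j^2$ is at most $C^2R^2$, except with probability $e^{-L}\le\beta/(2k)$. A union bound over $j$ finishes the proof. □

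## 4. CO-OCCURRENCE BOOSTING

### 4.1 Model Description

Suppose that there are $L$ labels. Each example comes with two independent uniform indices $l,l'$ and annotations $y,y'$ for them. With $e_0,\dots,e_L$ the standard basis, define

$$v(x)=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt L}\sum_lf_l(x)e_l\Big),\qquad Y(x)=v(x)v(x)^\top .$$

The learner never sees the co-occurrence matrix $Y(x)$. It can, however, form $\hat Y$, the symmetric part of

$$\tfrac12(e_0+\sqrt L\,y\,e_l)(e_0+\sqrt L\,y'e_{l'})^\top .$$

This satisfies $E[\hat Y\mid x]=Y(x)$ and $\|\hat Y\|_F\le L$.

Every $Y(x)$ lies in the convex set $\mathcal K=\{Z\succeq0:\|Z\|_F\le1\}$. To project onto $\mathcal K$, we set the negative eigenvalues to zero and rescale if necessary. Algorithm 1 boosts a predictor of $Y$, and each round shares all current predictions with all labels.

**Algorithm 1** Co-occurrence boosting.

**Input:** tolerance $\eta$, sample size $N$.

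1. Set $Z_0(x)=0$ and $T=\lceil\eta^{-2}\rceil$.
2. For $t=0,\dots,T-1$:
   - (a) Let $\psi_t(x)=(1,x,Z_t(x))/\sqrt3$, a vector of norm at most 1.
   - (b) Let $\hat G_t$ be the average of $(\hat Y-Z_t(x))\otimes\psi_t(x)$ over $N$ fresh examples, viewed as a linear map from vectors to symmetric matrices.
   - (c) If $\|\hat G_t\|_F\le3\eta$, output $Z_t$ and stop.
   - (d) Let $Z_{t+1}(x)$ be the projection of $Z_t(x)+\hat G_t\psi_t(x)$ onto $\mathcal K$.

The output is evaluated at a new example by replaying the stored updates. This needs no annotations.

### 4.2 Convergence of the Updates

PROPOSITION 3. *Let $\eta\le1/2$ and $N\ge CL^2\eta^{-2}\ln(T/\beta)$. With probability $1-\beta$, Algorithm 1 outputs a map $Z$ into $\mathcal K$ such that, for $\psi=(1,x,Z)/\sqrt3$,*

$$\|E[(Y-Z)\otimes\psi]\|_F\le4\eta. \tag{2}$$

PROOF: Let $G_t=E[(Y-Z_t)\otimes\psi_t]$. By (1) and a union bound, $\|\hat G_t-G_t\|_F\le\eta$ in every round. Projection does not increase the distance to $Y(x)$, so

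$$\begin{aligned}E\|Y-Z_{t+1}\|_F^2&\le E\|Y-Z_t\|_F^2-2\langle G_t,\hat G_t\rangle+\|\hat G_t\|_F^2\\&\le E\|Y-Z_t\|_F^2-\|G_t\|_F^2+\eta^2 .\end{aligned}$$

A round that does not stop has $\|G_t\|_F\ge2\eta$, and so lowers this loss by at least $3\eta^2$. The loss starts at no more than 1. Hence the algorithm stops within $T$ rounds, and (2) then holds. □

### 4.3 Analysis of Learning Properties

Condition (2) does not say that $Z$ is close to $Y$, and some labels may remain unpredictable. It does determine every visible base model.

THEOREM 1. *Suppose that the network is $(B,\delta)$-visible in $L$ labels, with $\delta\le\varepsilon/(8\Gamma)$. Run Algorithm 1 with $\eta=\varepsilon^2/(320B^4\Gamma^2)$ and $N$ as in Proposition 3. For every $\mathcal D$, with probability $1-\beta$, the output is $(\sqrt2B,\varepsilon)$-accurate. The algorithm uses two annotations per example and runs in time polynomial in $M,L,B,\Gamma,1/\varepsilon$ and $\ln(1/\beta)$.*

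PROOF: The running time follows from the choices of $T$ and $N$. Assume (2). Identify $c_j$ with the vector $L^{-1/2}\sum_lc_j(l)e_l$, which has norm at most $B$ and is orthogonal to $e_0$. Define

$$P_j=2e_0^\top Zc_j,\qquad S_j=e_0^\top Ze_0+c_j^\top Zc_j,\qquad \hat a_j=b_j+w_j\cdot x+\sum_iw_{ji}P_i .$$

With $Y$ in place of $Z$, the first two expressions equal $\tilde h_j$ and $(1+\tilde h_j^2)/2$. As linear functionals of $Z$, they have norms at most $\sqrt2B$ and $\sqrt2B^2$. The functions $1-S_j$ and $\hat a_j$ are linear in $\psi$, with coefficient norm at most $3B^2$. Thus (2) gives, with $\kappa=20B^4\eta$,

$$\Big|E\Big[\Big(\frac{1+\tilde h_j^2}2-S_j\Big)(1-S_j)\Big]\Big|\le\kappa,\qquad \big|E[(\tilde h_j-P_j)\hat a_j]\big|\le\kappa. \tag{3}$$

Put $\rho=2\delta+\sqrt\kappa$. Our choices give $\rho\le\varepsilon/(2\Gamma)\le1$.

*Step 1: $P_j$ nearly stays in $[-1,1]$.* Write $d=\tilde h_j-h_j$. Then $(\tilde h_j^2-1)/2=h_jd+d^2/2$ has $L^2$ norm at most $2\delta$. The first inequality in (3) therefore yields

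$$\|1-S_j\|_2^2\le\kappa+2\delta\|1-S_j\|_2 ,$$

so $\|1-S_j\|_2\le\rho$. Since $Z\succeq0$, we have $(e_0\pm c_j)^\top Z(e_0\pm c_j)\ge0$, that is, $|P_j|\le S_j$. Let $\bar P_j$ be $P_j$ clipped to $[-1,1]$. It follows that

$$\|P_j-\bar P_j\|_2\le\rho .$$

In particular, $\|P_j\|_2\le2$ and $\|\hat a_j\|_2\le2$ for all $j$.

*Step 2: the margin identifies $h_j$.* Let $\mathcal E_r$ be the largest value of $\|h_j-P_j\|_1$ among models of level at most $r$, with $\mathcal E_0=0$. Take $j$ of level $r$. The difference $h_j-\bar P_j$ is zero or has the sign of $a_j$, and its absolute value is at most 2. Also, $\|a_j-\hat a_j\|_1\le\mathcal E_{r-1}$. Hence

$$\gamma_r\|h_j-\bar P_j\|_1\le E[(h_j-\bar P_j)a_j]\le E[(h_j-\bar P_j)\hat a_j]+2\mathcal E_{r-1}.$$

Split $h_j-\bar P_j=(\tilde h_j-P_j)+(h_j-\tilde h_j)+(P_j-\bar P_j)$. By (3) and Cauchy–Schwarz, the last expectation is at most $\kappa+2\delta+2\rho\le3\rho$. Therefore

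$$\|h_j-P_j\|_1\le(4\rho+2\mathcal E_{r-1})/\gamma_r .$$

Induction gives $\mathcal E_r\le\frac43\rho\prod_{s\le r}(3/\gamma_s)$, so $\mathcal E_D\le\varepsilon$. Each $P_j$ is a linear functional of $Z$ of norm at most $\sqrt2B$, as required. □

We can now compare learning with and without the other labels.

COROLLARY 1. *Consider $k$ halfspaces with margin $\gamma$ and a target $\operatorname{sign}(\alpha\cdot h)$, where $\|\alpha\|_1\le1$ and $|\alpha\cdot h|\ge\theta$ almost surely. Put $W=\ln(1/\varepsilon)/\theta$, and draw*

$$L=O\big(k\ln(k/\beta)\,W^2/(\varphi_1\gamma\varepsilon)^2\big)$$

*Gaussian votes over the same halfspaces. Suppose that the learner receives examples of the target, and further examples annotated for two of these votes each. With probability $1-\beta$, it reaches expected error $O(\varepsilon)$ on the target, in time polynomial in $M$ and $L$.*

PROOF: Apply Proposition 2(a), Lemma 1 and Theorem 1 with accuracy $\varepsilon/W$. The predictor $W\alpha\cdot h$ has logistic loss at most $\varepsilon$. Proposition 1 therefore gives loss $3\varepsilon$ from $O(kW^2/(\varphi_1\varepsilon)^2)$ target examples. The classification error is at most the logistic loss divided by $\ln2$. □

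**Remark:** These targets include the circuits of [12]. Under the lattice assumptions made there, the corollary fails without the additional labels. For the same reason, visibility cannot simply be dropped from Theorem 1, since all labels could equal one hard target.

### 4.4 Two Examples per Label

We next allow an arbitrary, possibly infinite, label space. The learner draws unlabeled examples and submits pairs of them. For each pair, a fresh label $l\sim\mathcal P$ is drawn and both examples are annotated for it. The identity of the label is not revealed.

Let $\Phi(x)\in L^2(\mathcal P)$ be the function $l\mapsto f_l(x)$, so that $\|\Phi(x)\|\le1$. Visibility with $\delta=0$ says that $h_j=\langle c_j,\Phi\rangle$ almost surely.

THEOREM 2. *Suppose that the network is $(B,0)$-visible and that examples may be reused. For every $\mathcal D$, two annotated examples per label suffice to find an $(R,\varepsilon)$-accurate representation with probability $1-\beta$. Here $R$ is polynomial in $B,\Gamma,1/\varepsilon$, and the running time is polynomial in these, $M$ and $\ln(k/\beta)$.*

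PROOF: The product of the two annotations of a pair $(x,x')$ has mean $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$. It is thus an annotation of $x$ for the derived label $K(\cdot,x')$. We show that the network is visible in these derived labels when $x'\sim\mathcal D$.

Let $\Sigma=E[\Phi\otimes\Phi]$, $\lambda=(\varepsilon/(16B\Gamma))^4$ and $c_j'=(\Sigma+\lambda I)^{-1}c_j$. Use the decoder $x'\mapsto\langle c_j',\Phi(x')\rangle$, which is bounded by $B/\lambda$. Then

$$E_{x'}\big[\langle c_j',\Phi(x')\rangle K(x,x')\big]=\langle\Sigma c_j',\Phi(x)\rangle=h_j(x)-d(x),$$

where $d=\lambda\langle c_j',\Phi\rangle$. We have $|d|\le B$ and $Ed^2=\lambda^2\langle c_j',\Sigma c_j'\rangle\le\lambda B^2$. Hence $\|d\|_4\le B\lambda^{1/4}=\varepsilon/(16\Gamma)$.

Apply Lemma 1 with $\delta_1=\varepsilon/(16\Gamma)$. Polynomially many random examples $x'_1,\dots,x'_L$ give derived labels in which the network is $(CB/\lambda,\varepsilon/(8\Gamma))$-visible. Each derived annotation uses its own fresh label, so the annotations are independent. Theorem 1 now applies. □

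**Remark:** Two cannot be lowered to one. For Gaussian votes with an odd link, $E_lf_l(x)=0$ for every $x$. If each label annotates one example, the annotations are independent fair coins for every network.

## 5. LEARNING WITHOUT CO-OCCURRENCES

### 5.1 Model Description

Both preceding theorems annotate some examples more than once. We now forbid this. The data are independent tuples $(x,y,x',y')$, in which $x$ and $x'$ are independent draws from $\mathcal D$, annotated for one unseen label $l\sim\mathcal P$.

We regard $\Phi(x)$ as an element of the infinite-dimensional space $\mathcal H=L^2(\mathcal P)\oplus\ell^2$. For a feature map $\psi$, let $G=E[\Phi\psi^\top]$. Although $G$ is not observable, we have

$$G^*G=E[yy'\psi(x)\psi(x')^\top]. \tag{4}$$

This is enough to regress $\Phi$ on $\psi$ up to an isometry. Algorithm 2 repeats this regression on products of its own outputs, and raises the rank by one in each round.

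**Algorithm 2** Boosting from pairs.

**Input:** degree $m$, tolerance $\eta\le1$, sample size $N$.

1. Set $\nu=\sqrt{3\cdot2^m}$, $T=\lceil3/\eta^2\rceil$, $\lambda=\eta^2/(16\nu^2T)$ and $s_0=0$. Let $z_0$ be the empty vector.
2. For $t=0,\dots,T-1$:
   - (a) Let $\psi(x)=\nu^{-1}(1,x,z_t(x))\otimes(1,z_t(x))^{\otimes m}$, a vector of norm at most 1.
   - (b) From $N$ fresh tuples, form the average $\hat\Sigma$ of $\psi(x)\psi(x)^\top$ and the symmetrized average $\hat C$ of $yy'\psi(x)\psi(x')^\top$. Put $Q=\hat\Sigma+\lambda I$.
   - (c) Find the top $t+1$ orthonormal eigenvectors $v_i$ of $Q^{-1/2}\hat CQ^{-1/2}$. Let $\mu_i$ be the positive parts of their eigenvalues, and set $s_{t+1}=\sum_i\mu_i$.
   - (d) If $s_{t+1}<s_t+\eta^2$, output $z_t$ and stop.
   - (e) Let $z_{t+1}(x)$ be the projection of $(\sqrt{\mu_i}\,v_i^\top Q^{-1/2}\psi(x))_{i\le t+1}$ onto the unit ball.

### 5.2 Convergence of the Updates

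PROPOSITION 4. *Let $N\ge C\lambda^{-4}\ln(T/\beta)$. With probability $1-\beta$, Algorithm 2 outputs a map $z$ such that, for some linear isometry $U$ into $\mathcal H$ and the final feature map $\psi$,*

$$\|E[(\Phi-Uz)\psi^\top]\|_{\rm op}\le2\eta. \tag{5}$$

PROOF: By (1) and (4), we may assume that in every round $\hat\Sigma$ and $\hat C$ are within $\lambda^2$ of $E\psi\psi^\top$ and $G^*G$ in operator norm. Fix a round. Put $r=t+1$, $H=GQ^{-1/2}$ and $J=E\|\Phi\|^2\le1$. Since $Q\succeq\lambda I$, the matrix in step (c) is within $\lambda$ of $H^*H$.

For a linear map $\Theta$ into $\mathcal H$, define

$$\mathcal L(\Theta)=J-2\langle\Theta Q^{1/2},H\rangle+\|\Theta Q^{1/2}\|_F^2 .$$

Since $0\preceq Q-E\psi\psi^\top\preceq2\lambda I$, we have

$$E\|\Phi-\Theta\psi\|^2\le\mathcal L(\Theta)\le E\|\Phi-\Theta\psi\|^2+2\lambda\|\Theta\|_F^2. \tag{6}$$

The Eckart–Young theorem and Weyl's inequality give

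$$\mathcal L(\Theta)\ge J-s_r-r\lambda\qquad\text{whenever }\operatorname{rank}\Theta\le r. \tag{7}$$

*Step 1: termination.* We claim that every $z_r$ the algorithm constructs admits an isometry $U_r$ with

$$E\|\Phi-U_rz_r\|^2\le J-s_r+4r\lambda. \tag{8}$$

This is trivial for $r=0$. Otherwise, let $V$ have columns $v_i$ and let $X_0=\operatorname{diag}(\sqrt{\mu_i})$. Take a polar decomposition $HV=U_rX$, with $X\succeq0$ and $U_r$ an isometry.

The eigenvalues in step (c) are at least $-\lambda$, so $\|X^2-X_0^2\|_{\rm op}\le2\lambda$. Operator monotonicity of the square root gives $\|X-X_0\|_{\rm op}^2\le2\lambda$. For $\Theta=U_rX_0V^\top Q^{-1/2}$ we obtain

$$\mathcal L(\Theta)=J-\operatorname{tr}X^2+\|X-X_0\|_F^2\le J-s_r+4r\lambda .$$

The vector $U_rz_r$ is the projection of $\Theta\psi$ onto the unit ball, which contains $\Phi$. Together with (6), this proves (8).

In particular, $s_r\le1+4T\lambda\le2$. Each round that does not stop raises $s_t$ by at least $\eta^2$, so the algorithm stops within $T$ rounds.

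*Step 2: the final residual.* Suppose that it stops in round $t$. Let $\Delta\le2$ be the top singular value of $E[(\Phi-U_tz_t)\psi^\top]$, with unit singular vectors $g\in\mathcal H$ and $b$. The coordinates of $z_t/\nu$ occur among those of $\psi$. We can therefore choose $\Theta$ with

$$\Theta\psi=U_tz_t+\Delta(b\cdot\psi)g,\qquad \operatorname{rank}\Theta\le t+1,\qquad\|\Theta\|_F\le\nu\sqrt t+2\le2\nu\sqrt T .$$

Since $|b\cdot\psi|\le1$, we have $E\|\Phi-\Theta\psi\|^2\le E\|\Phi-U_tz_t\|^2-\Delta^2$. Combining this with (6), (7) and (8) gives

$$\Delta^2\le s_{t+1}-s_t+5T\lambda+8\lambda\nu^2T\le2\eta^2 .\qquad\square$$

### 5.3 Analysis of Learning Properties

We no longer have a semidefinite constraint to keep the decoded predictions in $[-1,1]$. The next lemma gives a polynomial test that detects an error at every real value of the prediction.

LEMMA 2. *Let $\gamma,\zeta\in(0,1]$ and $\Lambda=\ln(3/(\gamma\zeta))$. There are polynomials $\omega,\chi$ of degree $O(\Lambda^2)$, whose coefficients have absolute sum $e^{O(\Lambda^3)}$, such that*

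$$(h-P)\big(\omega(P)\,a-\chi(P)\big)\ge\gamma|h-P|-\zeta$$

*for all $P\in\mathbb R$, all $a$ with $\gamma\le|a|\le1$, and $h=\operatorname{sign}(a)$.*

PROOF: Let $n$ be the least even integer with $3^n\ge8/\gamma$. Put $\tau=\zeta e^{-2n}/2$ and $I=\lceil\log_2(2/\tau)\rceil$, and define

$$p(u)=\prod_{i=0}^{I}\Big(1+\frac u{2^i\tau}\Big)^n .$$

This polynomial is nonnegative on $\mathbb R$ and has four further properties.

1. $p(u)+p(-u)\ge2$ for all $u$, because the coefficients are nonnegative and $p(0)=1$.
2. $p(u)\ge p(-u)$ for $u\ge0$, by comparing factors.
3. $p(u)\le e^{2n}$ for $|u|\le\tau$.
4. $p(u)\le(\gamma/8)\,p(-u)$ for $-2\le u\le-\tau$.

For the last property, choose $i$ with $1\le|u|/(2^i\tau)\le2$. That factor contributes at most $3^{-n}$ to $p(u)/p(-u)$, and every other factor contributes at most 1.

Now substitute $u=P^2-1-\tau$ and set

$$\omega(P)=p(u)+p(-u),\qquad\chi(P)=4P\,p(u).$$

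Both $n$ and $I$ are $O(\Lambda)$. Each factor $1\pm u/(2^i\tau)$, as a polynomial in $P$, has coefficient sum at most $4/\tau$. This gives the stated degree and coefficient bounds.

Since $\omega$ is even and $\chi$ is odd, we may assume $h=1$. Write $q=\omega a-\chi$.

- If $P<-1$, then $\chi\le0$, so $q\ge2\gamma$ by property 1.
- If $|P|\le1$, then $|\chi|\le\gamma\omega/2$ by property 4, so $q\ge\gamma\omega/2\ge\gamma$.
- If $P\ge\sqrt{1+\tau}$, then $\chi\ge2\omega$ by property 2, so $q\le-\omega\le-2$.

In these three cases, $(1-P)q\ge\gamma|1-P|$. In the remaining case, $0<P-1\le\tau/2$, and $q\le\omega\le2e^{2n}$ by property 3. Then $(1-P)q\ge-\zeta/2$, while $\gamma|1-P|\le\zeta/2$. □

THEOREM 3. *Fix the depth $D$, suppose that the network is $(B,0)$-visible, and let $\Lambda=\ln(3B/(\gamma\varepsilon))$. For every $\mathcal D$, Algorithm 2 with suitable parameters outputs a $(B,\varepsilon)$-accurate representation with probability $1-\beta$. It uses two examples per label and one label per example. The number of labels and the running time are at most*

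$$\exp\big(O(\Lambda^{3^D})\big)\ln(1/\beta)\qquad\text{and}\qquad\exp\big(O(\Lambda^{5\cdot3^{D-1}})\big)\operatorname{poly}(M,\ln(1/\beta)),$$

*respectively. The implied constants depend only on $D$.*

PROOF: Assume (5). Put $u_j=U^*c_j$ and $P_j=u_j\cdot z$. Then $\|u_j\|\le B$, $|P_j|\le B$ and $h_j-P_j=\langle c_j,\Phi-Uz\rangle$. Define $\hat a_j$ and $\mathcal E_r$ from these $P_j$ as in Theorem 1.

For $0\le i\le m$, both $P_j^i$ and $\hat a_jP_j^i$ are linear in $\psi$, with coefficient norm at most $\nu B^{m+1}$. By (5),

$$\big|E[(h_j-P_j)P_j^i]\big|\le\kappa,\qquad\big|E[(h_j-P_j)\hat a_jP_j^i]\big|\le\kappa,\qquad\kappa=2\eta\nu B^{m+2}. \tag{9}$$

We choose accuracies from the top level down, starting with $\varepsilon_D=\varepsilon$. Given $\varepsilon_r$, apply Lemma 2 with $\zeta=\gamma\varepsilon_r/3$. Let $m_r$ be the larger degree of the two polynomials, and let $A_r\ge1$ be the absolute sum of all their coefficients. Set

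$$\varepsilon_{r-1}=\frac{\gamma\varepsilon_r}{6A_rB^{m_r+1}} .$$

Finally, take $m=\max_rm_r$ and choose $\eta$ so that $\kappa=\varepsilon_0$.

We prove $\mathcal E_r\le\varepsilon_r$ by induction. For $j$ of level $r$, take expectations in Lemma 2 and write $a_j=\hat a_j+(a_j-\hat a_j)$:

$$\begin{aligned}\gamma\|h_j-P_j\|_1&\le\frac{\gamma\varepsilon_r}3+E\big[(h_j-P_j)(\omega(P_j)\hat a_j-\chi(P_j))\big]+E\big[(h_j-P_j)\,\omega(P_j)(a_j-\hat a_j)\big]\\&\le\frac{\gamma\varepsilon_r}3+A_r\kappa+2A_rB^{m_r+1}\mathcal E_{r-1}\\&\le\gamma\varepsilon_r .\end{aligned}$$

The second line uses (9), $|h_j-P_j|\le2B$ and $|\omega(P_j)|\le A_rB^{m_r}$. The third uses $\kappa\le\varepsilon_{r-1}$ and $\mathcal E_{r-1}\le\varepsilon_{r-1}$. Thus $z$ is $(B,\varepsilon)$-accurate.

It remains to bound the cost. Let $\Lambda_r=\ln(3B/(\gamma\varepsilon_r))$. Lemma 2 gives $m_r=O(\Lambda_r^2)$ and $\Lambda_{r-1}=O(\Lambda_r^3)$. Hence $\Lambda_1=O(\Lambda^{3^{D-1}})$, $m=O(\Lambda_1^2)$ and $\ln(1/\eta)=O(\Lambda_1^3)$.

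The algorithm therefore uses $TN=\exp(O(\Lambda_1^3))\ln(1/\beta)$ tuples. The dimension of $\psi$ is at most $(M+T+1)(T+1)^m=M\exp(O(\Lambda_1^5))$. All steps take time polynomial in these quantities. □

## 6. RELATED WORK AND DISCUSSIONS

After MSSBoost [20], guarantees for shared selection were proved for ShareBoost [16] and for the simultaneous boosting of Bairaktari et al. [2]. Both must search the class of base models, and no efficient search is available for general halfspaces. Statistical results for general representations, including those with very few examples per task [1, 19], do not supply an efficient optimization procedure.

Efficient algorithms are known for shared linear features under distributional assumptions [4, 13]. The pair statistic (4) is the one used by Kong et al. [13]. For a nonlinear hidden layer, Ge et al. [8] and Bakshi et al. [3] learn multi-output ReLU networks from whole output vectors, under symmetric or Gaussian inputs. They recover the weights, which we do not. Ge et al. also use a quadratic identity to recognize a single hidden unit among combinations of outputs.

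The closest result is Daniely's "brain dump" model [6]. It shows that auxiliary majority votes over the gates of a circuit make the circuit learnable, and the idea that such votes expose the gates appears there. That result allows arbitrary depth, but uses gates of bounded fan-in and complete label vectors. Ours allow unbounded fan-in, noise, and two annotations per example or per label, at a cost that grows with depth. Visibility is a form of the linear representation property of Boix-Adserà [5]. In that work the learner can evaluate the representation at any input, whereas our learner never observes $\Phi(x)$.

Several of our tools are known. Projected updates as in Proposition 3 come from [17]. The argument that a bounded predictor with the right linear correlations must match a halfspace underlies Chow parameter reconstruction [7] and the Isotron [11]. Conditions (2) and (5) are forms of low-degree multicalibration [9]. Algorithm 2 uses reduced-rank regression [10], and the product $p$ in Lemma 2 follows Newman [14]. The new step is to show that these conditions identify threshold units in an unknown basis. Theorem 1 does this through positive semidefiniteness, and Theorem 3 through Lemma 2.

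## 7. CONCLUSION

Sharing can remove the computational hardness of learning a vote over large-margin base models. For visible networks of fixed depth, two labels per example suffice in polynomial time under every input distribution. So do two examples per label when examples can be reused. With two examples per label and no example annotated twice, we obtain only quasi-polynomial time. We do not know whether this gap is necessary, or whether the margin assumption and the dependence on depth can be removed.
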